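# One linear inequality suffices for teaching pure consistent opponents in finite games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a repeated finite two-player game, an agent can teach by playing the same action in every round. Knobbout and Vreeswijk showed that this works against every pure consistent opponent with a polynomial rate of convergence: at any round beyond a threshold polynomial in $1/\epsilon$ and $1/\delta$, the teacher's average payoff is at least the pessimistic pure Stackelberg value minus $\epsilon$, with probability at least $1-\delta$. We prove this by averaging a single inequality about the stage game. The proof needs no worst-case analysis of histories and no count of the opponent's mistakes. It also gives the best constant relating the teacher's loss to the opponent's regret. Under the same assumptions, a separate short argument makes the guarantee hold in all rounds beyond a larger polynomial threshold simultaneously.

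**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Theory

**Keywords:** Repeated Games, Teaching, Stackelberg Value, Regret

## 1. INTRODUCTION

An agent facing a learner has some control over what is learned. If it never changes its action, a competent learner will come to play a best response, and the agent can choose its action with that response in mind. Knobbout and Vreeswijk [8] build a teaching and following algorithm on this idea. Their main technical result, Proposition 2 of [8], is the payoff guarantee for the teacher, and that is the theorem we prove. Their propositions on the follower strategy and on self-play are separate statements, which we neither use nor reprove.

The hypothesis of the theorem concerns the opponent's payoff, while the conclusion concerns the teacher's. The usual way to connect the two is to measure how often the opponent fails to play a best response. We compare the two payoffs directly in the stage game. The comparison is linear, so it carries over to averages along any play.

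The next section describes earlier proofs. Section 3 gives the definitions, Section 4 gives the proof and an extension, and Section 5 compares it with the simplest earlier argument we know.

## 2. PREVIOUS WORK

The teacher's strategy is a variant of Bully, due to Littman and Stone [10], and the $(\epsilon,\delta)$ form of the guarantee comes from Powers and Shoham [12]. The benchmark, a pure commitment with ties broken against the leader, already appears in the reputation bound of Fudenberg and Levine [5].

In [8], the authors first consider histories made of two outcomes and solve for the proportion in which the good one must occur. They then argue that these histories are the worst case, add an argument about later rounds, and substitute the opponent's rate of convergence. Their calculation produces a ratio of payoff differences, of which our constant is a refinement.

The simplest earlier argument we know is the one in Theorem 4 of Deng, Schneider and Sivan [3]. Each mistake costs the learner at least a fixed gap, so mistakes are rare, so they cost the leader little. That theorem concerns mixed commitments and expected payoffs, but its counting step adapts to the present setting. Hartline [7] gives a brief asymptotic version, presented for a unique best response. D'Andrea [2] treats several learners by projecting the empirical play onto a set of equilibria. Lin and Chen [9] obtain rates by a reduction to approximate best responses, and Fikioris, Sivan and Tardos [4] treat pessimistic tie-breaking under budgets.

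The inequality we use is of a known kind. In bilevel optimization it is an exact penalty for the follower's optimality constraint, as studied by Ye and Zhu [14]. It is also a finite form of Molodtsov's method, in which a follower who breaks ties against the leader is replaced by a slightly spiteful one (see Loridan and Morgan [11]). Enforcing linear relations between average payoffs is the theme of Press and Dyson [13], and Hao, Li and Zhou [6] enforce inequalities. Our contribution is to show that one such inequality gives the whole teaching theorem.

## 3. BASIC CONCEPTS

The teacher and the opponent have finite action sets $A$ and $B$, and real payoff functions $u$ and $v$ on $A\times B$, respectively. The game is repeated indefinitely. The opponent may randomize and may use the entire history. The two definitions below are Definitions 5 and 6 of [8] in our notation. Write $W(a)=\max_{b\in B}v(a,b)$.

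*Definition 1.* The opponent is *pure consistent with polynomial rate* $P$ if $P$ is a polynomial and the following holds for all $\eta>0$, $a\in A$ and $t>P(1/\eta)$. When the teacher always plays $a$, the opponent's average payoff over the first $t$ rounds is at least $W(a)-\eta$ with probability at least $1-\eta$.

Enlarging $P$ preserves this property, so we take its coefficients to be nonnegative.

*Definition 2.* The *teacher value* is

$$V_{teacher}=\max_{a\in A}\ \min\{\,u(a,b) : b\in B,\ v(a,b)=W(a)\,\},$$

and $a_{teacher}$ is any action attaining the maximum.

For each reply $b$ to $a_{teacher}$, define the teacher's *loss* and the opponent's *regret* by

$$\ell(b)=V_{teacher}-u(a_{teacher},b),\qquad r(b)=W(a_{teacher})-v(a_{teacher},b).$$

Regrets are nonnegative, while losses can have either sign. We write $\ell_t$ and $r_t$ for the averages of $\ell$ and $r$ over the opponent's first $t$ actions.

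## 4. IMPLEMENTATION

We first prove the theorem for a teacher who plays $a_{teacher}$ forever. Afterwards we consider a teacher who may give up.

### 4.1 Teaching strategy

PROPOSITION 1 (Proposition 2 of [8]). *In any finite two-player game, let the opponent be pure consistent with polynomial rate $P$, and let the teacher always play $a_{teacher}$. For all $\epsilon,\delta>0$ there is a $T$, polynomial in $1/\epsilon$ and $1/\delta$, such that for every $t>T$ the teacher's average payoff over the first $t$ rounds is at least $V_{teacher}-\epsilon$ with probability at least $1-\delta$.*

PROOF. Choose $C>0$, depending only on the game, such that

$$\ell(b)\le C\,r(b)\qquad\text{for all } b\in B. \tag{1}$$

Any large enough $C$ will do, because $B$ is finite and, by Definition 2, $\ell(b)\le 0$ whenever $r(b)=0$. Averaging (1) over the rounds gives $\ell_t\le C\,r_t$ on every play.

Put $\eta=\min(\delta,\epsilon/C)$ and $T=P(1/\delta+C/\epsilon)\ge P(1/\eta)$. For $t>T$, Definition 1 gives $r_t\le\eta$ with probability at least $1-\eta\ge1-\delta$, and on that event $\ell_t\le C\eta\le\epsilon$. □

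This is the complete proof of the theorem. Nothing below is needed for it.

### 4.2 Algorithm

The algorithm of [8] plays $a_{teacher}$ for an initial period of fixed length. It then continues for as long as its average payoff is at least $V_{teacher}-\epsilon$, and switches permanently to AWESOME [1] the first time this test fails. To know that it keeps teaching, we need one event on which all the tests succeed.

If Definition 1 is read as providing one event for all $t>P(1/\eta)$, the proof above already gives this, since $\ell_t\le Cr_t$ holds on every play. The round-by-round reading that we have adopted is also enough, at the price of a larger polynomial. We use the standard device of checking a geometric sequence of times.

PROPOSITION 2. *Under the assumptions of Proposition 1, for all $\epsilon,\delta>0$ there is a $T'$, bounded by a polynomial in $1/\epsilon$ and $1/\delta$, such that*

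$$\Pr[\,\ell_t\le\epsilon\ \text{ for all } t\ge T'\,]\ge 1-\delta .$$

PROOF. Take $C$ as in (1), and positive integers $c,d$ with $P(x)<cx^d$ for all $x\ge1$. Put

$$n=\lceil\max(1/\delta,\ 2^dC/\epsilon)\rceil,\qquad t_k=c\,(2^kn)^d,\qquad T'=t_0 .$$

Since $t_k>P(2^kn)$, the event $r_{t_k}>1/(2^kn)$ has probability at most $1/(2^kn)$. These bounds sum over $k\ge1$ to $1/n\le\delta$. So with probability at least $1-\delta$ we have $r_{t_k}\le1/n$ for all $k\ge1$.

Suppose this happens, and let $t\ge T'$. Choose $k\ge1$ with $t_{k-1}\le t<t_k$. Regrets are nonnegative, so $t\,r_t\le t_k\,r_{t_k}$. As $t_k/t\le 2^d$, we get $\ell_t\le Cr_t\le 2^dC/n\le\epsilon$. □

Until it switches, the algorithm plays exactly as the constant teacher does. Hence, if its initial period has length $T'$ and the opponent is pure consistent with rate $P$, it teaches forever with probability at least $1-\delta$.

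## 5. GENERAL DISCUSSION

To see what has been saved, we write out the counting argument of [3] in our setting. First set aside the case in which every reply is a best response. Let $\Delta$ be the smallest positive regret and $M$ the largest loss. Split the rounds into best responses and mistakes, and let $q_t$ be the fraction of mistakes. One estimate over this split gives $\Delta q_t\le r_t$. A second, using Definition 2, gives $\ell_t\le Mq_t$. Eliminating $q_t$ yields $\ell_t\le(M/\Delta)\,r_t$, after which the rate of convergence is substituted.

That argument is already short, so the saving over it is smaller than the saving over [8]. Still, our proof has no exceptional case, no split of the rounds, and none of the quantities $\Delta$, $M$ and $q_t$. One estimate replaces two.

Dropping the count also improves the bound. Suppose some loss is positive, since otherwise the teacher earns at least $V_{teacher}$ in every round. The least constant allowed in (1) is

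$$C^*=\max_{b\,:\,r(b)>0}\frac{\ell(b)}{r(b)}\ \le\ \frac{M}{\Delta}.$$

No smaller constant gives $\ell_t\le Cr_t$ on every play, as repeating a maximizing reply shows. The constant $\kappa$ of [8] equals $\Delta/M$. Our proof uses only $t>P(1/\eta)$, so it gives the threshold $P(\max(1/\delta,\,C^*/\epsilon))$. This never exceeds the threshold $P(\max(1/\delta,\,1/(\kappa\epsilon)))$ found in [8].

**Figure 1: A game with a cheap mistake ($0<\gamma<1$). The teacher chooses the row.**

| | Left | Middle | Right |
|---|---|---|---|
| Top | $1,\ 1$ | $1-\gamma,\ 1-\gamma$ | $0,\ 0$ |
| Bottom | $0,\ 0$ | $0,\ 0$ | $0,\ 0$ |

The two constants can be arbitrarily far apart. In Figure 1 the teacher plays Top and $\ell=r$, so $C^*=1$, whereas $M/\Delta=1/\gamma$. Counting treats every mistake as if it were as cheap for the opponent as Middle and as harmful to the teacher as Right.

The same game shows why Proposition 2 calls for an argument. The proof in [8] remarks that the teacher's average payoff does not decrease after the threshold. Taken literally, this can fail. An opponent who plays Right in rounds $1,4,9,\dots$ and Left otherwise has average regret at most $1/\sqrt t$ against either row, and is therefore pure consistent with $P(x)=x^2$. Yet the teacher's average falls in each of the rounds $4,9,16,\dots$. Neither of our proofs relies on that remark.

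## 6. FUTURE RESEARCH

Finiteness of $B$ entered the proof of Proposition 1 only through the choice of $C$. Inequality (1) can hold even when there is no smallest positive regret, for example when $B=[0,1]$ and $\ell(b)=r(b)=b$. It would be useful to know which standard games with continuous actions satisfy it. Another direction is teaching several opponents at once. There each opponent faces a changing environment even when the teacher is constant, so Definition 1 would have to be replaced by a stronger assumption.
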